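# Exact Trajectory Optimization with Many Constraints, and the Overlay of Envelopes in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans with reachable sets must repeatedly solve a nonconvex polynomial program with a few variables and one constraint per sensed obstacle point. Kousik, Zhang, Zhao and Vasudevan solve these programs by parallel subdivision, but their complexity bounds depend on the conditioning of the optimum, which the obstacles control. General exact methods need about $m^l$ operations for $m$ constraints in $l$ variables. This paper shows that one factor of $m$ can be saved whenever each constraint, taken alone, has a uniformly nonsingular zero set. For fixed degree and fixed $l\ge2$, a deterministic algorithm finds an exact global minimizer with $O(m^{l-1+\varepsilon})$ work and polylogarithmic parallel depth. The exponent $l-1$ is optimal under the Strong Exponential Time Hypothesis. The main tool is a cut-off test that removes constraints instead of patches. It also settles the overlay problem from the theory of arrangements: for every fixed $k$, the overlay of a fixed number of minimization diagrams of $n$ semialgebraic $k$-variate functions has $O(n^{k+\varepsilon})$ faces, as does the region between two envelopes. These bounds were known for $k\le3$.

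## I. Introduction

A receding-horizon planner has a fixed time in which to find its next trajectory. In Reachability-based Trajectory Design (RTD), this means solving a polynomial optimization problem (POP) with two or three variables and hundreds of constraints. A missed deadline forces the robot to brake, even when a safe plan exists.

Kousik, Zhang, Zhao and Vasudevan [1] address this with the Parallel Constrained Bernstein Algorithm (PCBA). They bound its iterations and memory under nondegeneracy assumptions at the minimizers. Their constants involve Lagrange multipliers and the inverse of a matrix of active gradients, and so can become arbitrarily large as obstacles move. Moreover, every patch carries every constraint.

A real-time guarantee calls for a bound that is known before the obstacles are seen. This paper determines the best exponent for such a bound, under a condition that can be checked offline. The main difficulty is geometric. Locally, the feasible set lies between an upper envelope of some constraints and a lower envelope of others, and the complexity of such regions has been open in dimensions five and higher.

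### A. Related Work

*1) Polynomial Optimization:* At fixed degree and dimension, general algebraic algorithms take $O(m^{l+1})$ operations [2]. Sweeping along curves, as in Canny's roadmap algorithm [3], reduces this to about $m^l$. For linear constraints, Megiddo [4] obtains linear time by pairing constraints and discarding dominated ones. Our cut-off test is a nonconvex relative of that idea.

*2) Envelopes and Overlays:* Sharir [5] proved that the lower envelope of $n$ semialgebraic $k$-variate functions has complexity $O(n^{k+\varepsilon})$. Whether this bound extends to overlays, and to the region between two envelopes, is a long-standing question [6], [7]. Agarwal, Schwarzkopf and Sharir [6] answered it for $k=2$. Koltun and Sharir [8] answered it for two diagrams with $k=3$, by a method that also splits the functions into groups. Koltun and Wenk [9] treated two piecewise linear families in any dimension. See [10] for more recent decompositions in three and four dimensions.

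Aronov, Efrat, Koltun and Sharir [11] bound unions of round objects in $\mathbb R^3$ and $\mathbb R^4$ by choosing a direction transversal to all surfaces at a vertex. We borrow this idea. For $l\le4$ and inputs in general position, such bounds and the randomized construction of [12] already lead to the exponent $l-1$. We know of no earlier exponent below $l$ for $l\ge5$.

*3) Polynomial Partitioning:* Our subdivision follows Guth's partitioning argument [13]. It is computed from a small sample, as in Agarwal, Aronov, Ezra and Zahl [14]. Those works gain from the low dimension of the sets being partitioned, whereas our sets are full-dimensional. The new step, Theorem 7, shows that almost all of them nevertheless meet as few cells as a hypersurface does.

*4) Lower Bounds:* Covering a box by strips is 3SUM-hard [15]. More recent hardness results for geometric problems include [16] and [17]. Our reduction uses the Chinese remainder encoding of Stockmeyer and Meyer [18]. It is included to show that the algorithm is optimal, and no novelty is claimed for the encoding.

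### B. Contributions and Paper Organization

First, we give a cut-off test for constraints and an algorithm built on it (§III). Second, we bound the number of outcomes of a general selection rule, which proves the overlay bound in every dimension (Theorems 10 and 11). Third, we solve POPs with regular constraints with $O(m^{l-1+\varepsilon})$ work and give a matching conditional lower bound (Theorems 12 and 13). Section II collects definitions and cited tools, §V returns to RTD, and §VI concludes. Two proofs are in the Appendix.

## II. Preliminaries

This section fixes the model, the problem, and the results that we cite.

### A. Notation

Dimensions, degrees, and $\varepsilon>0$ are fixed. *Bounded* means bounded independently of the input. *Work* counts arithmetic operations and comparisons, and *depth* is parallel time.

A *simple set* is defined by a first-order formula over the reals, taken from a fixed finite list, with a bounded number of parameters. The parameters are input numbers or indices. By quantifier elimination, any fixed statement about boundedly many simple sets can be decided with $O(1)$ work. We use four standard facts [2].

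- **(F1)** From a nonempty simple set one can choose a point that is itself a simple set.
- **(F2)** A countable simple set is finite, and its size is bounded.
- **(F3)** A simple set with empty interior splits into boundedly many simple sets, on each of which deleting some coordinate is injective. This follows from cylindrical decomposition.
- **(F4)** Any $s$ polynomials of bounded degree split $\mathbb R^k$ into $O(s^k)$ connected sets on which all their signs are constant.

### B. Polynomial Optimization Problems

Let $\mathbf u=[0,1]^l$. As in [1], we consider

$$\min_{z\in\mathbf u}\ p(z)\quad\text{s.t.}\quad g_i(z)\le0\ \ (i=1,\dots,m),\qquad h_j(z)=0\ \ (j=1,\dots,\beta),\tag{P}$$

where all polynomials have degree at most $d$.

**Definition 1.** Let $\kappa\ge1$. A polynomial $g$ is *$\kappa$-regular* if, at each of its zeros $z\in\mathbf u$,

$$\nabla g(z)\ne0\qquad\text{and}\qquad\max_{\mathbf u}\|\nabla^2g\|\le\kappa\|\nabla g(z)\|.$$

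Every polynomial without a singular zero in $\mathbf u$ is $\kappa$-regular for some $\kappa$. The condition concerns one constraint at a time. Different constraints may be tangent, any number may be active at one point, and minimizers need not be isolated.

### C. Selection Rules

Let $A$ be a finite set of *items*. Each is described by a bounded number of reals, including its index.

**Definition 2.** A *selection rule* of rank $c$ on $\mathbb R^k$ assigns a set $W(B,y)\subseteq B$ to each $B\subseteq A$ and $y\in\mathbb R^k$, so that:

- (a) $|W(B,y)|\le c$;
- (b) $W(B,y)\cap B'\subseteq W(B',y)$ whenever $B'\subseteq B$;
- (c) for each $j$, a formula independent of $A$ decides whether $a_1\in W(\{a_1,\dots,a_j\},y)$ from $y$, the distinct items $a_1,\dots,a_j$, and a bounded number of further parameters.

Condition (b) says that a selected item stays selected when competitors are removed. For example, the items may be functions, with $W(B,y)$ the $c$ lowest at $y$ and ties broken by index.

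### D. Cited Tools

**Theorem 3** ([19, Theorem A.2]; see also [20]). *Let $h\ne0$ and $P$ be real polynomials on $\mathbb R^k$, with $\deg P\le D$ and $D\ge1$. Then $\{h=0,\ P\ne0\}$ has at most $CD^{k-1}$ connected components, where $C$ depends only on $k$ and $\deg h$.*

**Theorem 4** ([13]). *Let $X=\prod_{j=1}^tS^{2^{j-1}}$ be a product of spheres. For each nonempty $I\subseteq\{1,\dots,t\}$, let $f_I:X\to\mathbb R$ be continuous, odd in the $j$th factor for $j\in I$, and even in it for $j\notin I$. Then the $f_I$ have a common zero.*

**Theorem 5** ([21], [22]). *Fix a first-order formula $\Phi(a;\xi)$ over the reals and $\eta>0$. Given $n$ points $a$, one can deterministically find a nonempty sample of bounded size with the following property. For every $\xi$, the fractions of the sample and of the whole set that satisfy $\Phi(\cdot;\xi)$ differ by at most $\eta$. This takes $n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

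## III. Parallel Constraint Elimination

This section presents the cut-off test, the subdivision that makes it effective, and their use on (P).

### A. Algorithm Summary

Algorithm 1 takes a selection rule and subdivides $\mathbb R^k$. In each cell it removes items that cannot be selected there, and it recurses until boundedly many remain.

Algorithm 2 applies this with $k=l-1$. A point $y$ then indexes a short segment in $\mathbf u$, and the rule selects the constraints that cut furthest into that segment from its two ends.

### B. Cut-Off Test

Let $k\ge1$ and $r=2^t$. For $j\le t$, fix a space $E_j$ spanned by $2^{j-1}+1$ monomials in $k$ variables, with all exponents at most $2^{j/k}$. There are more than $2^j$ such monomials.

A *subdivision* is a tuple $P=(P_1,\dots,P_t)$, where $P_j\in E_j$ has a unit coefficient vector. Its $r$ *cells* are

$$O(P,\sigma)=\{y:\sigma_jP_j(y)>0\text{ for all }j\},\qquad\sigma\in\{\pm1\}^t.$$

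Cells may be empty or disconnected. The *wall* is the zero set of $\prod_jP_j$. This product is nonzero and has degree at most $C_kr^{1/k}$, where $C_k$ depends only on $k$.

**Definition 6.** An item $a$ of a group $G\subseteq A$ *survives* in a cell $O$ if $a\in W(G,y)$ for some $y\in O$.

If $a$ does not survive in $O$, Definition 2(b) gives $a\notin W(B,y)$ for all $B\supseteq G$ and $y\in O$. So $a$ can be removed there. The next theorem shows that large groups lose most of their items in a typical cell.

**Theorem 7** (Cut-Off Test). *For each selection rule there is a constant $C_0$, independent of $r$, with the following property. For every $r=2^t$ there is an integer $\gamma$ such that, for every subdivision with $r$ cells and every group $G$ of $\gamma$ items,*

$$\#\{(a,O):a\in G\text{ survives in }O\}\le C_0\,\gamma\,r^{1-1/k}.\tag{1}$$

*Proof.* Call the connected components of the complement of the wall *chambers*. Each chamber lies in one cell. By (F4), there are at most $K$ chambers, where $K$ depends only on $k$ and $r$. For $a\in G$, let $\Omega(a)$ be the set of chambers containing a point $y$ with $a\in W(G,y)$. Then $a$ survives in at most $|\Omega(a)|$ cells.

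Suppose that $c+1$ items, forming a set $T\subseteq G$, have the same set $\Omega(a)=\Omega$. We claim that $\Omega$ is small.

By Definition 2(c), $W(T,y)$ is determined by the signs of finitely many polynomials in $y$. Their number and degrees are bounded in terms of the formula for $j=c+1$, and so independently of $r$ and $\gamma$. Let $h$ be the product of those that are not identically zero.

Consider a chamber on which $h$ has no zero. On it all these signs are constant, so $W(T,y)$ is constant. By Definition 2(a), this set omits some $a\in T$. By Definition 2(b), $a\notin W(G,y)$ throughout the chamber, so the chamber is not in $\Omega(a)=\Omega$.

Thus every chamber in $\Omega$ meets $\{h=0\}$. Theorem 3 gives

$$|\Omega|\le C'r^{1-1/k},$$

with $C'$ independent of $r$ and $\gamma$.

There are at most $2^K$ possible sets $\Omega(a)$. Hence all but at most $c2^K$ items of $G$ belong to some $T$ as above. Each exceptional item survives in at most $r$ cells. Taking $\gamma=c2^Kr$, the left side of (1) is at most

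$$C'\gamma r^{1-1/k}+c2^Kr\le(C'+1)\gamma r^{1-1/k}.\qquad\blacksquare$$

### C. Subdivision

Theorem 7 controls the average cell. A suitable subdivision makes every cell as good as the average.

**Lemma 8.** *For any nonempty collection of disjoint groups of size $\gamma$, there is a subdivision with $r$ cells such that, in each cell, at most a fraction $C_0r^{-1/k}$ of their items survive.*

The proof is in the Appendix. Set

$$\rho=(C_0+2)r^{-1/k},\qquad\text{with $r$ so large that}\qquad r\rho^{k+\varepsilon}\le\tfrac12.\tag{2}$$

This is possible because $r\rho^{k+\varepsilon}=(C_0+2)^{k+\varepsilon}r^{-\varepsilon/k}$. From now on $r$, $\gamma$, and $\rho<1$ are constants.

A *decision tree* on $\mathbb R^k$ has, at each internal node, boundedly many simple sets that partition $\mathbb R^k$, one for each child. Each leaf carries a set of items, called its *label*. A point $y$ determines a path to a leaf, whose label is denoted $L(y)$.

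**Algorithm 1:** $\mathrm{Tree}(B)$, for a rule $W$ on $\mathbb R^k$.

1. If $k=0$, split $B$ into sets of size $c+1$ and a smaller remainder, and replace each full set by its selection. Repeat until at most $c$ items are left. Return a leaf labeled by them.
2. If $|B|<\gamma r$, return a leaf labeled $B$.
3. Split $B$ into groups of size $\gamma$ and a remainder of size less than $\gamma$.
4. Sample the groups by Theorem 5, with $\eta=r^{-1/k}$. Use the formula "the $i$th member of the group survives in $O(P,\sigma)$", where $\xi$ comprises $i$, $P$, $\sigma$, and the parameters of $W$.
5. By (F1), choose a subdivision satisfying Lemma 8 for the sampled groups.
6. *(Parallel)* For each cell $O$, let $B_O$ consist of the remainder and all items that survive in $O$. Attach $\mathrm{Tree}(B_O)$ as the child for $O$.
7. *(Parallel)* By (F3), split the wall into pieces $Y$, each with a coordinate projection $\pi:\mathbb R^k\to\mathbb R^{k-1}$ that is injective on $Y$. Define $W_Y(\cdot,\pi y)=W(\cdot,y)$ for $y\in Y$, and $W_Y=\emptyset$ outside $\pi(Y)$. As the child for $Y$, attach the tree for $B$ and $W_Y$, with its sets pulled back by $\pi$.

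Each $W_Y$ is a selection rule of rank $c$ on $\mathbb R^{k-1}$, and it receives its own constants $r$ and $\gamma$.

### D. Selecting Constraints

We now take the items to be the constraints $g_i$ of (P), all assumed $\kappa$-regular. They lie in a vector space of dimension $M=\binom{l+d}{d}$.

*1) Directions:* Let

$$V=\{(1,\nu,\dots,\nu^{l-1}):\nu=0,\dots,M(l-1)\}.$$

Call $v\in V$ *transversal* to a vector $a\ne0$ if $|a\cdot v|\ge\theta\|a\|\|v\|$. Any $l$ members of $V$ are linearly independent. By compactness, we can therefore fix $\theta>0$ so that each $a\ne0$ has at most $l-1$ non-transversal directions. Hence any $M$ nonzero vectors have a common transversal direction in $V$.

*2) Segments:* Cut $\mathbf u$ along the first coordinate into $\lceil4\kappa\max_{v\in V}\|v\|/\theta\rceil$ equal closed slabs. For a slab $U$, a direction $v\in V$, and $y\in\mathbb R^{l-1}$, let

$$S_v(y)=U\cap\{(0,y)+\tau v:\tau\in\mathbb R\}.$$

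This set is empty or is a segment, possibly a single point, of length at most $\theta/(4\kappa)$. For $z\in U$, let $y_v(z)$ be the parameter of the segment through $z$.

Suppose $z'\in\mathbf u$ is a zero of $g_i$ and $v$ is transversal to $\nabla g_i(z')$. Within distance $\theta/(2\kappa)$ of $z'$ in $\mathbf u$, the gradient changes by at most $\frac\theta2\|\nabla g_i(z')\|$. Therefore

$$g_i\text{ is strictly monotone on every }S_v(y)\text{ lying within distance }\theta/(2\kappa)\text{ of }z'.\tag{3}$$

*3) The Rule:* Let $e$ be an endpoint of $S_v(y)$. A constraint $g$ is *eligible* at $e$ if $g(e)\ge0$. Its *extent* is the distance from $e$ to the first point of the segment where $g\le0$, or $\infty$ if there is none.

Scan the eligible members of $B$ of largest extent in index order, and select each one that is not in the linear span of those scanned before it. Let $W_v(B,y)$ be the union of the selections at the two endpoints. It is empty if the segment is empty.

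This is a selection rule of rank $2M$. To check Definition 2(b), note that deleting other constraints leaves a selected constraint with the largest extent, and can only shrink the span of its predecessors.

**Lemma 9.** *Let $A$ be the set of all $m$ constraints, and let $z\in U$.*

- *(a) If $z$ violates a constraint in $A$, then for some $v\in V$ it violates one in $W_v(A,y_v(z))$.*
- *(b) If $z$ violates none, then for some $v\in V$ the members of $W_v(A,y_v(z))$ active at $z$ span the same space as all constraints active at $z$.*

*Proof.* (a) Let $g(z)>0$. We first find a segment through $z$ with an endpoint $e$ such that $g>0$ on $[e,z]$. Start with any direction. If $g$ has no zero on that segment, either endpoint works. Otherwise, let $z'$ be a zero on it and choose $v$ transversal to $\nabla g(z')$. The segment through $z$ in direction $v$ lies within $\theta/(2\kappa)$ of $z'$, so (3) provides the endpoint.

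Now $g$ is eligible at $e$, with extent greater than $\|z-e\|$. The first constraint scanned at $e$ has at least this extent, so it is positive at $z$. Being nonzero, it is selected.

(b) Choose a basis, of size at most $M$, from among the active constraints. Choose $v$ transversal to the gradients at $z$ of all members of this basis, and let $g$ be one of them.

By (3), the segment through $z$ has an endpoint $e$ with $g>0$ on $[e,z)$, where possibly $e=z$. So $g$ is eligible at $e$, with extent $\|z-e\|$. No constraint has larger extent, because $z$ violates none. Every eligible constraint with this extent vanishes at $z$. The constraints selected at $e$ are therefore active at $z$, and their span contains $g$. $\blacksquare$

### E. Candidate Solutions

Order points lexicographically by $(p(z),z_1,\dots,z_l)$, and denote this order by $\prec$. For a bounded set $J$ of constraints, let

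$$Z_J=\Big\{z\in\mathbf u:\ \textstyle\sum_jh_j(z)^2=0,\ \ g(z)=0\text{ for all }g\in J\Big\}.$$

A *candidate* of $J$ is a point of $Z_J$ that is $\prec$-least among the points of $Z_J$ in some neighborhood.

Each candidate is the least point of $Z_J$ in a ball with rational center and radius, so there are countably many. They form a simple set. By (F2) their number is bounded, and each can be specified exactly by $J$ and its position in the order $\prec$.

**Algorithm 2:** Solve (P).

1. Compute the polynomial $\sum_jh_j^2$.
2. *(Parallel)* For every slab $U$ and every $v\in V$, run Algorithm 1 on $A$ with the rule $W_v$.
3. *(Parallel)* For every subset $J$ of every leaf label of these trees, list the candidates of $J$ that lie in the corresponding slab.
4. *(Parallel)* For each listed point $z$ and each $v\in V$, look up $L(y_v(z))$ in the tree for that slab and direction. Accept $z$ if it violates no constraint in these labels.
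5. Return the $\prec$-least accepted point. If there is none, report that (P) is infeasible.

## IV. Complexity Analysis

This section analyzes the two algorithms, derives the overlay bound, and states the lower bound.

### A. Selection Rules

**Theorem 10.** *Fix a selection rule on $\mathbb R^k$, with $k\ge1$, and $\varepsilon>0$. For a set $A$ of $n\ge2$ items, Algorithm 1 builds a decision tree with $O(n^{k+\varepsilon})$ nodes, height $O(\log n)$, and labels of bounded size, such that*

$$W(A,y)\subseteq L(y)\qquad\text{for all }y\in\mathbb R^k.$$

*It uses $O(n^{k+\varepsilon})$ work and $\log^{O(1)}n$ depth. In particular, $W(A,y)$ takes only $O(n^{k+\varepsilon})$ distinct values.*

*Proof.* We argue by induction on $k$, and then on the size of the current set $B$.

For $k=0$, Definition 2(b) shows that Step 1 never removes an item selected from the original set. A round on $n$ items removes at least $\lfloor n/(c+1)\rfloor$ of them. So there are $O(\log n)$ rounds and $O(n)$ work.

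Let $k\ge1$. If $y$ lies in a cell $O$, then $W(B,y)\subseteq B_O$ by the observation after Definition 6. Definition 2(b) and induction then give

$$W(B,y)\subseteq W(B_O,y)\subseteq L(y).$$

If $y$ lies in a piece $Y$ of the wall, then $W(B,y)=W_Y(B,\pi y)\subseteq L(y)$ by induction on $k$.

Next, let $|B|=n\ge\gamma r$. In any cell, at most a fraction $C_0r^{-1/k}$ of the sampled items survive. Averaging the guarantee of Step 4 over the positions $i$, the fraction among all grouped items is at most $(C_0+1)r^{-1/k}$. Hence

$$|B_O|\le(C_0+1)r^{-1/k}n+\gamma\le\rho n.\tag{4}$$

The subdivision at a node is defined from that node's sample and the parameters of its rule. It does not refer to the cells of the node's ancestors. Formulas therefore grow only when the dimension drops, which happens at most $k$ times along a path. Thus only finitely many formulas occur, each survival test costs $O(1)$, and all labels have bounded size.

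Let $T_k(n)$ bound the work on at most $n$ items. The calls on the wall cost $O(n+n^{k-1+\varepsilon})$ by induction. By (4),

$$T_k(n)\le r\,T_k(\rho n)+O(n^{k-1+\varepsilon})+n\log^{O(1)}n.$$

The last two terms are $O(n^{k+\varepsilon})$, so (2) gives $T_k(n)=O(n^{k+\varepsilon})$. This also bounds the number of nodes.

Each edge of the tree either shrinks the set by the factor $\rho$ or lowers the dimension. So the height is $O(\log n)$. Each level has polylogarithmic depth. $\blacksquare$

### B. Overlays of Envelopes

Let $\mathcal F_1,\dots,\mathcal F_s$ be families of semialgebraic functions $\mathbb R^k\to\mathbb R\cup\{+\infty\}$ of bounded description complexity, with $n$ functions in all. The value $+\infty$ allows partially defined functions. Let $F_j=\min_{f\in\mathcal F_j}f$.

A *face of the overlay* is a maximal connected set on which, for each $j$, the set of functions attaining a finite value $F_j(y)$ is constant.

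The *sandwich region* is

$$\{(y,\tau):-F_1(y)\le\tau\le F_2(y)\}\subseteq\mathbb R^{k+1}.$$

It lies between the upper envelope of $-\mathcal F_1$ and the lower envelope of $\mathcal F_2$. Its faces are its maximal connected subsets on which the set of graphs through the point, from these two families, is constant.

**Theorem 11** (Overlay Theorem). *Fix $k,s,c\ge1$ and $\varepsilon>0$. Suppose that at most $c$ functions of a family attain a finite minimum at any one point, as holds in general position with $c=k+1$. Then the overlay has $O(n^{k+\varepsilon})$ faces. For $s\ge2$, so does the sandwich region.*

*Proof.* Let $W(B,y)$ select from each $B\cap\mathcal F_j$ its $c$ lowest functions at $y$, or all of them if there are fewer. Break ties by index. This is a selection rule of rank $sc$. Apply Theorem 10 with $\varepsilon/2$.

The points that reach a given leaf form an intersection of $O(\log n)$ simple sets. At each such point, every function attaining a finite minimum of its family is in the label. So these minimizers are determined by comparisons among boundedly many functions.

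By (F4), the points reaching the leaf split into $O(\log^kn)$ connected sets, each contained in one face. Over all leaves, these sets cover $\mathbb R^k$. The overlay therefore has $O(n^{k+\varepsilon/2}\log^kn)$ faces.

Above the same leaf, the label also determines membership in the sandwich region and the graphs through each point of that region. Applying (F4) in $\mathbb R^{k+1}$ gives $O(\log^{k+1}n)$ connected sets per leaf, and the second bound follows. $\blacksquare$

The exponent $k$ is best possible, since one envelope can already have $\Omega(n^k)$ faces [7]. The tree also evaluates all $s$ envelopes at a query point in $O(\log n)$ time.

### C. Constrained Optimization

**Theorem 12.** *Fix $l\ge2$, $d$, and $\varepsilon>0$. Suppose that the $m\ge2$ inequality constraints of (P) are $\kappa$-regular, with $\kappa$ given. Then Algorithm 2 returns an exact global minimizer, or correctly reports infeasibility. It is deterministic, uses*

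$$O(\kappa\,m^{l-1+\varepsilon}+\beta)$$

*work, and has depth polylogarithmic in $\kappa+m+\beta$. Moreover, the feasible set has $O(\kappa m^{l-1+\varepsilon})$ connected components, and (P) has $O(\kappa m^{l-1+\varepsilon})$ strict local minimizers. All implied constants depend only on $l$, $d$, and $\varepsilon$.*

*Proof.* Every candidate lies in $\mathbf u$ and satisfies the equalities. By Lemma 9(a) and Theorem 10, a listed point is accepted exactly when it is feasible.

Let $z^*$ be a feasible point that is $\prec$-least among the feasible points near it, and take a slab containing it. By Lemma 9(b) and Theorem 10, some leaf label for this slab contains a set $J$ of constraints that are active at $z^*$ and span all the active ones.

Every active constraint then vanishes on $Z_J$, and every inactive one is negative near $z^*$. So all points of $Z_J$ near $z^*$ are feasible. It follows that $z^*$ is a candidate of $J$, and it is listed and accepted.

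A nonempty feasible set is compact and so has a $\prec$-least point. This point is a global minimizer, and the algorithm returns it. The previous argument also applies to every strict local minimizer, and to the $\prec$-least point of each of the finitely many components.

There are $O(\kappa)$ trees. Theorem 10, with $k=l-1$ and $\varepsilon/2$, bounds their total cost and the number of listed points by $O(\kappa m^{l-1+\varepsilon/2})$. Testing one point costs $O(\log m)$. Steps 1 and 5 are parallel reductions. $\blacksquare$

For rational input and $\kappa$ polynomial in $m$, the bit complexity exceeds this work bound by a factor polynomial in the coefficient length and $\log(m+\beta)$.

### D. Optimality of the Exponent

The Strong Exponential Time Hypothesis (SETH) [23] states that, for every $\delta>0$, there is a clause width $\omega$ for which $\omega$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm.

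Given obstacle points $(a_i,b_i)\in[0,1]\times[-l,l]$, consider finding the polynomial path with the largest vertical clearance:

$$\max_{q\in[-1,1]^{l-1},\ s\in[0,1]}s\quad\text{s.t.}\quad s-\Big(\sum_{j=0}^{l-2}q_ja_i^j-b_i\Big)^2\le0,\qquad i=1,\dots,m.\tag{5}$$

After rescaling to $\mathbf u$, each constraint has derivative $1$ in $s$ and Hessian norm at most $8l$. So each is $8l$-regular.

**Theorem 13.** *Assume SETH and let $\varepsilon>0$. The following hold for rational data of $O(\log m)$ bits.*

- *(a) For $l\ge3$, no $O(m^{l-1-\varepsilon})$-time algorithm decides whether the value of (5) is at least a given number.*
- *(b) For $l\ge2$, no $O(m^{l-\varepsilon})$-time algorithm decides feasibility of $m$ arbitrary quadratic inequalities on $[0,1]^l$.*

The proof is in the Appendix. Part (a) matches Theorem 12, and for $l=2$ linear work is needed just to read the input. Part (b) shows that the dependence on $\kappa$ cannot be removed.

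## V. Application to Trajectory Planning

In RTD, a polynomial $w(x,q)$ is computed offline. Here $x$ ranges over a compact workspace $X$, and $q$ over a box $Q\subset\mathbb R^l$ of trajectory parameters. Each sensed point $x_i$ yields the constraint $w(x_i,q)+\epsilon_q\le0$, where $\epsilon_q$ is a fixed margin [1, §II-C].

**Corollary 14.** *Let $l\ge2$, and suppose that $\nabla_qw\ne0$ wherever $w+\epsilon_q=0$ in $X\times Q$. Then every planning problem with $m$ obstacle points and a cost of bounded degree can be solved exactly with $O(m^{l-1+\varepsilon})$ work and $\log^{O(1)}m$ depth. The constants do not depend on the obstacle positions or on the coefficients of the cost.*

*Proof.* Rescale $Q$ to $\mathbf u$. By compactness, $\|\nabla_qw\|$ is bounded away from zero on $\{w+\epsilon_q=0\}$, and $\|\nabla_q^2w\|$ is bounded on $X\times Q$. So one $\kappa$ serves for all $x\in X$. Apply Theorem 12. $\blacksquare$

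The hypothesis involves only $w$, so for semialgebraic $X$ it can be decided offline. With two trajectory parameters, as in the experiments of [1], the work is nearly linear in the number of obstacle points.

Program (5) also uses one fixed polynomial and planar obstacle points. Under SETH, each further trajectory parameter therefore costs a factor of $m$ in the worst case, even within this class.

## VI. Conclusion

Polynomial programs in $l$ variables with $m$ uniformly regular constraints can be solved exactly with exponent $l-1$, and under SETH no smaller exponent is possible. The proof rests on one observation: if more than $c$ items are selected in exactly the same chambers, then all those chambers meet one hypersurface of bounded degree. The same observation bounds overlays of envelopes in every dimension.

These results are asymptotic. The group size in Theorem 7 is very large, and the algorithm as stated is not a practical replacement for PCBA. We have also not checked the hypothesis of Corollary 14 for the particular polynomial used in [1]. Smaller groups, and a smaller loss than $m^\varepsilon$, are left for future work.

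## Appendix: Proofs

### A. Lemma 8 (Balanced Subdivision)

*Proof.* We follow the limiting argument of [13], with Theorem 7 supplying the incidence bound. Let the groups contain $n$ items in all. For an item $a$ in a group $G$, put $R_a=\{y:a\in W(G,y)\}$.

Let $\psi(u)=\max(0,\min(1,u))$. For $\lambda\ge1$, define

$$N^\lambda_\sigma(P)=\sum_a\ \sup_{y\in R_a,\ \|y\|\le\lambda}\psi\Big(\lambda\min_j\sigma_jP_j(y)\Big),$$

where an empty supremum is zero. Each term is continuous in $P$, because $y$ is confined to a bounded set. Each term is at most $1$, and vanishes unless $a$ survives in $O(P,\sigma)$. So Theorem 7 gives

$$\sum_\sigma N^\lambda_\sigma(P)\le C_0nr^{1-1/k}\qquad\text{for every }P.\tag{6}$$

The subdivisions form the product of spheres in Theorem 4. For nonempty $I\subseteq\{1,\dots,t\}$, let

$$f_I(P)=\sum_\sigma\Big(\prod_{j\in I}\sigma_j\Big)N^\lambda_\sigma(P).$$

Negating $P_j$ has the same effect on $N^\lambda_\sigma$ as flipping $\sigma_j$. Hence the $f_I$ have the required parities, and they have a common zero $P^\lambda$.

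All nonconstant Fourier coefficients of $\sigma\mapsto N^\lambda_\sigma(P^\lambda)$ vanish, so this function is constant. By (6), its value is at most $C_0nr^{-1/k}$.

Choose a sequence $\lambda\to\infty$ along which $P^\lambda$ converges to a subdivision $P$. If $a$ survives in $O(P,\sigma)$, then some $y\in R_a$ has $\min_j\sigma_jP_j(y)>0$. The term of $a$ in $N^\lambda_\sigma(P^\lambda)$ then equals $1$ for all large $\lambda$ in the sequence. Thus at most $C_0nr^{-1/k}$ items survive in each cell of $P$. $\blacksquare$

### B. Theorem 13 (Lower Bound)

*Proof.* Fix $k\ge2$. Given a formula with $N$ variables and clause width $\omega$, we build an instance of (5) with $l=k+1$. Implied constants may depend on $k$ and $\omega$, and $N$ is large.

*Step 1 (Encoding).* Let $b=\lceil\sqrt N\rceil$ and $u=\lceil N/(kb)\rceil$. After padding, split the variables into $ku$ blocks of size $b$. Attach $u$ blocks to each $\tau\in\{0,\dots,k-1\}$. Give the blocks distinct primes in $(2^b,2^{b+1})$, which exist for large $N$.

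Let $Y$ be a polynomial of degree less than $k$ such that $Y(0),\dots,Y(k-1)$ are integers. It encodes an assignment: a block attached to $\tau$, with prime $\pi$, receives the $b$ lowest bits of the residue $Y(\tau)\bmod\pi$. By the Chinese remainder theorem, every assignment is encoded by some $Y$ with

$$0\le Y(\tau)<R:=2^{(b+1)u}=2^{N/k+O(\sqrt N)}\qquad(\tau=0,\dots,k-1).$$

*Step 2 (Reading a clause).* Any $Y$ with integer values at $0,\dots,k-1$ and degree less than $k$ is an integer combination of the polynomials $\binom tj$ with $j<k$. So $Y(t)$ is an integer for every integer $t$. Also, $t\equiv\tau\pmod\pi$ implies $Y(t)\equiv Y(\tau)\pmod\pi$ for every prime $\pi\ge k$.

Let $T=2^{(b+1)\omega}$. A clause $C$ touches at most $\omega$ blocks. Choose an integer $t_C\in[0,T]$ with $t_C\equiv\tau\pmod\pi$ for the pair $(\tau,\pi)$ of each of them. The single integer $Y(t_C)$ then determines all variables of $C$. Call an integer *bad for $C$* if its residues falsify $C$.

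*Step 3 (Obstacles).* By interpolation, a polynomial with the values in $[0,R)$ used in Step 1 has coefficients at most $C_1R$ in absolute value, for an integer $C_1$ depending only on $k$. Let $H=C_1RT^{k-1}$. To each $q\in[-1,1]^k$ associate

$$Y(t)=H\sum_{j<k}q_j(t/T)^j.$$

Every assignment is encoded by a polynomial of this form, and always $|Y|\le kH$ on $[0,T]$. For each integer $v$ with $|v|\le kH$, place obstacles at

- $\big(\tau/T,\ (v+\tfrac12)/H\big)$, for $\tau=0,\dots,k-1$; and
- $\big(t_C/T,\ v/H\big)$, for every clause $C$ for which $v$ is bad.

A point $(q,s)$ with $s=1/(4H^2)$ is feasible exactly when $Y$ stays at vertical distance at least $\frac12$ from all these obstacles, in the unscaled coordinates.

The first family forces $Y(0),\dots,Y(k-1)$ to be integers. The second then forces the encoded assignment to satisfy every clause. Conversely, a polynomial encoding a satisfying assignment keeps the required distance from both families. So (5) has value at least $1/(4H^2)$ if and only if the formula is satisfiable.

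*Step 4 (Size).* There are $N^{O(1)}$ distinct clauses. The instance therefore has $m=2^{N/k+O(\sqrt N)}$ obstacles, with coordinates of $O(\log m)$ bits. It is built in time $2^{N/k+O(\sqrt N)}$.

An $O(m^{k-\varepsilon})$-time algorithm would thus solve $\omega$-SAT in time

$$2^{\max(1-\varepsilon/k,\ 1/2)N+O(\sqrt N)}$$

for every $\omega$, contradicting SETH. Taking $k=l-1$ proves (a).

For (b), fix $s=1/(4H^2)$. This leaves $m$ quadratic inequalities in the $k$ variables $q$. Take $k$ to be the dimension in (b), and rescale $[-1,1]^k$ to the unit box. $\blacksquare$
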